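\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\avec}{{\bf a}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\zvec}{{\bf z}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{On the Width--Error Tradeoff of Boolean Threshold Decoders with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
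\maketitle

\begin{abstract}
We ask how narrow the decoder of a Boolean threshold autoencoder can be if it must
reproduce $n$ given $D$-dimensional binary vectors with average Hamming error at most
$\delta D$, where $0<\delta<1/2$ is fixed and $n\to\infty$.
We show that one hidden layer of $(\rho(\delta)+o(1))n$ nodes suffices for every $D$ and
every one-to-one encoder. Here $\rho(\delta)$ is defined by a covering problem for the sign
vectors of real subspaces.
This constant is optimal in the worst case if $D/(d\log n)\to\infty$, where $d$ is the
code length, and further hidden layers do not improve it if $D/n\to\infty$.
We also prove that
\[
\sqrt{\delta(1-\delta)}\;\le\;\tfrac12-\rho(\delta)\;\le\;
\tfrac12\sqrt{\delta}\,\bigl(1+\sqrt{\ln(1/\delta)}\bigr).
\]
In these ranges of $D$, therefore, a small error rate $\delta$ brings the optimal width below
$n/2$ by $\sqrt{\delta}\,n$ nodes, up to a factor $O(\sqrt{\log(1/\delta)})$.
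The left inequality is derived from the arctic circle theorem for randomly growing Young diagrams.

{\bf Keywords:}
Neural networks, threshold functions, autoencoders, lossy compression, sign rank.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The number of patterns that a neural network can store is a classical subject, both for a
single neuron \cite{cover65,gardner88} and for layered networks
\cite{baum88,baldi19,vershynin20}.
An \emph{autoencoder} poses a version of this question with many outputs.
Its \emph{encoder} assigns a short code to each data vector, and its \emph{decoder} has to
rebuild all coordinates of the vector from that code, using hidden nodes that are shared by all
the coordinates.
Since some reconstruction error is usually tolerated, it is natural to ask how many
nodes a given error saves.

For autoencoders made of Boolean threshold functions, this line of work was started by
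Melkman et al.\ \cite{melkman21} and continued by Akutsu and Melkman \cite{akutsu21}.
For $n$ vectors of dimension $D$ and codes of length $d=\lceil\log n\rceil$, the following
decoders are known:
\begin{itemize}
\item an exact decoder with one hidden layer of $n$ nodes \cite{melkman21};
\item an exact decoder with one hidden layer of $O(Dn/\log^2n)$ nodes, as a consequence of
a recent theorem of Johnston \cite{johnston26} (see Section~\ref{sec:lower});
\item an exact decoder of constant depth with $O(\sqrt{Dn})$ nodes, for $n>D$ \cite{akutsu21};
\item for $B\ge3$, a decoder of constant depth and width
$\max(\lceil n/B\rceil+B,(B-1)D+1)$ with average Hamming error at most
$D(\frac1{B2^B}+\frac1n)$ \cite{akutsu21}.
\end{itemize}
Akutsu and Melkman also proved that exact decoders need $\Omega(\sqrt{Dn/d})$ nodes.
They noted that their approximate decoders are only slightly narrower than their exact ones, and
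left the improvement of approximate decoders open.

In this paper we study that problem for decoders with one hidden layer, and for decoders of any
depth when $D$ is much larger than $n$.
Fix $0<\delta<1/2$ and allow an average error of $\delta D$.
We define a constant $\rho(\delta)$ in terms of real subspaces, with no reference to networks, and
show that one hidden layer of $(\rho(\delta)+o(1))n$ nodes always suffices as $n\to\infty$
(Theorem~\ref{thm:upper}).
The main step is to show that threshold nodes on any set of distinct binary codes can imitate
many copies of an arbitrary real subspace with negligible overhead.
Conversely, some data sets need $(\rho(\delta)-o(1))n$ nodes if $D/(d\log n)\to\infty$, and
they do so at every depth if $D/n\to\infty$ (Theorem~\ref{thm:lower}).
We then prove (Theorems~\ref{thm:circle} and~\ref{thm:rho-lower}) that
\begin{equation}
\label{eq:main}
\frac12-\frac{\sqrt\delta}{2}\Bigl(1+\sqrt{\ln(1/\delta)}\Bigr)
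\;\le\;\rho(\delta)\;\le\;\frac12-\sqrt{\delta(1-\delta)} .
\end{equation}

In the above ranges of $D$, exact decoders thus need at least $(1/2-o(1))n$ nodes, and
small errors save much more than one might expect.
Giving up on a fraction $2\delta$ of the vectors would save a number of nodes linear in $\delta$,
whereas by (\ref{eq:main}) the correct exponent of $\delta$ is $1/2$.
An error rate of one percent already lowers the width to $0.401n$ for large $n$.
For $\delta=1/24$, which is the case $B=3$ of \cite{akutsu21}, the width
$\max(\lceil n/3\rceil+3,2D+1)$ is replaced by $0.301n$, for every $D$ and with one hidden layer.
We do not obtain a formula for $\rho(\delta)$.

The closest earlier result on the geometric side is due to Alon, Frankl and R\"odl \cite{alon85}.
They showed that the largest sign rank of an $n\times D$ sign matrix is $(1/2+o(1))n$ if
$D/n^2\to\infty$ and $\log D=o(n)$.
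In our terms this concerns exact decoding from hidden nodes that may take arbitrary real values.
When errors are allowed, counting arguments show that a random square sign matrix is far from
all matrices of low sign rank \cite{alman17,malykhin22}.
The minimum error of a neuron on \emph{random} inputs was studied with the replica method by
Gardner and Derrida \cite{gardner88}; the constant $\rho(\delta)$ concerns the best possible
inputs.

\section{Preliminaries}
\label{sec:pre}

We use the model of \cite{melkman21,akutsu21}.
For a condition $P$, let $[P]$ be $1$ if $P$ holds and $0$ otherwise.
A \emph{Boolean threshold function} has the form $[\avec\cdot\xvec\ge\theta]$, with an integer
vector $\avec$ and an integer $\theta$.
In a layered \emph{Boolean threshold network} (BTN), every node outside the input layer computes
such a function of the preceding layer.
An architecture is described by listing the sizes of its layers. For example, $d/W/D$ has $d$
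inputs, $D$ outputs, and one hidden layer of \emph{width} $W$.
We write $\log$ for the logarithm to base $2$, $I_b$ for $\{1,\ldots,b\}$, and $\one_A$ for the
indicator vector of a set $A$.

Let $X_n=\{\xvec^1,\ldots,\xvec^n\}$ be a set of $n$ distinct vectors in $\{0,1\}^D$.
An \emph{encoder} is a mapping $\fvec:\{0,1\}^D\to\{0,1\}^d$. Its values form the
\emph{middle layer}, and it is \emph{perfect} if it is one-to-one on $X_n$.
A \emph{decoder} is a layered BTN $\gvec:\{0,1\}^d\to\{0,1\}^D$.
The \emph{error} of the pair $(\fvec,\gvec)$ is
\[
\frac1n\sum_{i=1}^n\dist\bigl(\xvec^i,\gvec(\fvec(\xvec^i))\bigr),
\]
where $\dist$ is the Hamming distance.
The $j$-th \emph{column} of $X_n$ is $\sigma^j=(2x^i_j-1)_{i\in I_n}\in\{\pm1\}^n$.

For a linear subspace $V\subseteq\R^b$, let
\[
\Sign(V)=\{\sign(\vvec):\ \vvec\in V\mbox{ has no zero entry}\}\subseteq\{\pm1\}^b .
\]

\begin{definition}
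The \emph{rate} of a subspace $V\subseteq\R^b$ is $(\dim V)/b$. Its \emph{distortion} is
\[
\Delta(V)=\frac1b\,\E\,\dist(\sigma,\Sign(V)),
\]
where $\sigma$ is uniform in $\{\pm1\}^b$, and $\Delta(V)=\infty$ if $\Sign(V)$ is empty.
For $\delta>0$, $\rho(\delta)$ is the infimum of the rates of all subspaces, over all $b$,
whose distortion is at most $\delta$.
\end{definition}

\begin{example}
Let $V=\{\vvec\in\R^3:v_1+v_2+v_3=0\}$.
Then $\Sign(V)$ misses only $(1,1,1)$ and $(-1,-1,-1)$, and both are at distance $1$ from it.
Hence $\Delta(V)=\frac13\cdot\frac28=\frac1{12}$ and $\rho(1/12)\le2/3$.
The bound (\ref{eq:main}) improves this to $\rho(1/12)<0.224$.
\end{example}

Since $\Delta(\R^b)=0$, we have $\rho(\delta)\le1$.
For $V\subseteq\R^b$ and $V'\subseteq\R^{b'}$ we have
$\Sign(V\oplus V')=\Sign(V)\times\Sign(V')$, and so
\[
\Delta(V\oplus V')=\frac{b\Delta(V)+b'\Delta(V')}{b+b'} .
\]
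In particular, the direct sum $V^N$ of $N$ copies of $V$ has the same rate and distortion as $V$.

\begin{lemma}
\label{lem:cont}
For all $\delta,\eps>0$ we have $\rho((1+\eps)\delta)\ge\rho(\delta)-\eps$.
\end{lemma}
\begin{proof}
Let $V\subseteq\R^b$ have rate $w$ and distortion at most $(1+\eps)\delta$.
Then $V^N\oplus\R^{\lceil\eps Nb\rceil}$ has distortion at most $\delta$ and rate at most
$w+\eps+1/(Nb)$. Letting $N\to\infty$ gives $\rho(\delta)\le w+\eps$.
\end{proof}

\section{A Lower Bound on the Width of the Decoder}
\label{sec:lower}

In this section the encoder is an arbitrary mapping, which need not be perfect.

\begin{theorem}
\label{thm:lower}
Let $0<\delta<1/2$, $0<\eps<1$, $n\ge2$, and put $W_0=(\rho(\delta)-\eps)n-1$.
\begin{enumerate}
\item[(i)] If $d\ge1$ and $D\ge3d\log n/(\eps\delta)^2$, there is a set $X_n$ for which every
$d/W/D$ decoder that achieves error at most $\delta D$ with some encoder has $W\ge W_0$.
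\item[(ii)] If $D\ge n/(\eps\delta)^2$, there is a set $X_n$ for which every decoder, of any depth
and code length, that achieves error at most $\delta D$ with some encoder has at least $W_0$
nodes in the layer preceding its output layer.
\end{enumerate}
\end{theorem}
\begin{proof}
We show that, for random data, each possible table of values of the layer preceding the outputs is
very unlikely to give a small error, and then we count the tables.

Suppose this layer has $W<W_0$ nodes; note that $W_0<n$.
Let $F$ be the binary matrix whose $i$-th row lists their values on input $\xvec^i$, padded with
zero columns to size $n\times n$.
Let $V_F\subseteq\R^n$ be spanned by the columns of $F$ and the all-ones vector $\one$.
If an output node has weights $\avec$ and threshold $\theta$, its $n$ values, written as signs,
form the vector $\sign(F\avec-(\theta-\frac12)\one)\in\Sign(V_F)$.
An error of at most $\delta D$ therefore implies
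\begin{equation}
\label{eq:good}
\sum_{j=1}^D\dist(\sigma^j,\Sign(V_F))\le\delta nD .
\end{equation}
The rate of $V_F$ is at most $(W+1)/n<\rho(\delta)-\eps$, so $\Delta(V_F)>(1+\eps)\delta$ by
Lemma~\ref{lem:cont}.

Now fix such a matrix $F$, and choose the $nD$ bits $x^i_j$ independently and uniformly.
The left side of (\ref{eq:good}) has mean greater than $(1+\eps)\delta nD$, and it changes by at
most $1$ when one bit is changed.
By the bounded differences inequality \cite{mcdiarmid89}, (\ref{eq:good}) has probability at most
$\exp(-2(\eps\delta)^2nD)$.

In case (ii) there are at most $2^{n\kappa}$ matrices $F$, with $\kappa=n$.
In case (i) there are $2^{nd}$ ways of assigning codes to the indices $1,\ldots,n$.
Given the codes, a threshold node produces one of at most
$2\sum_{i\le d}\binom{n-1}{i}\le2n^d$ columns \cite{cover65}.
So there are at most $2^{nd}(2n^d)^n\le2^{n\kappa}$ matrices, with $\kappa=3d\log n$.
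In both cases $(\eps\delta)^2D\ge\kappa$, and the probability that (\ref{eq:good}) holds for some
$F$ is at most $2^{n\kappa}e^{-2n\kappa}<1/2$.
Finally $D\ge2\log n$, so two of the $\xvec^i$ coincide with probability at most
$\binom n22^{-D}<1/2$. Some outcome avoids both events.
\end{proof}

{\bf Remarks:}
\begin{itemize}
\item A condition on $D$ is needed in (i).
Johnston \cite{johnston26} showed that every subset of $\{0,1\}^d$ is the intersection of the cube
with a union of $O(2^d/d^2)$ hyperplanes.
The indicator of a hyperplane is a difference of two threshold functions.
Treating each output separately gives, for $d=\lceil\log n\rceil$, an exact decoder with one hidden
layer of width $O(Dn/\log^2n)$. This is $o(n)$ when $D=o(d\log n)$.
\item A condition on $D$ is needed in (ii) as well, since the decoder of \cite{akutsu21} has width
$o(n)$ when $D=o(n)$.
\end{itemize}

\section{Decoder with Width $(\rho(\delta)+\eps)n$}
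\label{sec:upper}

There are two obstacles to turning a good subspace into a decoder.
The subspace is spanned by real vectors, whereas hidden nodes take binary values.
Moreover, very few binary vectors are threshold functions of the codes.
We remove these obstacles in turn and then assemble the network.

\subsection{From Real Vectors to Binary Vectors}

A subspace $V$ may contain no nonzero binary vector.
We show that, if $V$ is rational, a direct sum of many copies of $V$ nevertheless lies in an only
slightly larger space that is spanned by binary vectors.
The proof uses matrices with few distinct entries that differ from a multiple of the identity by
a matrix of low rank; see Bukh \cite{bukh17} for a general study of such matrices.

\begin{lemma}
\label{lem:binary}
For all $\delta,\eps>0$ there are an integer $k\ge1/\eps$ and sets $A_1,\ldots,A_R\subseteq I_k$,
with $R\le(\rho(\delta)+\eps)k$, such that the span $U$ of $\one_{A_1},\ldots,\one_{A_R}$ has
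$\Delta(U)\le\delta$.
\end{lemma}
\begin{proof}
Take $V\subseteq\R^b$ with $\Delta(V)\le\delta$, spanned by $\avec^1,\ldots,\avec^m$, where
$m/b\le\rho(\delta)+\eps/2$.
Each of the finitely many members of $\Sign(V)$ survives a sufficiently small perturbation of
these vectors. After perturbing and scaling, we may therefore assume that they are integer vectors.
Choose $K\ge1$ so that all their entries have absolute value at most $2^{K-1}$.

Every function on $\{0,1\}^K$ is a multilinear polynomial in variables $u_1,\ldots,u_K$.
For the indicator of a single point, the coefficient of $u_1\cdots u_K$ is $1$ or $-1$, and each
sign occurs for $2^{K-1}$ points.
By adding $|a^r_i|$ indicators of distinct points of the appropriate sign, we obtain for every
$r\in I_m$ and $i\in I_b$ a function $h_{r,i}:\{0,1\}^K\to\{0,1\}$ of the form
\[
h_{r,i}(u_1,\ldots,u_K)=a^r_i\,u_1\cdots u_K+\sum_{J\subsetneq I_K}c_{r,i,J}\prod_{l\in J}u_l .
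\]

Let $q\ge2K/\eps$ be an integer, put $Q=q^K$ and $k=bQ$, and identify $I_k$ with
$I_b\times I_q^K$. We use two kinds of binary vectors:
\begin{itemize}
\item for $r\in I_m$ and $s\in I_q^K$, the vector $\psi_{r,s}$ with entries
\[
\psi_{r,s}(i,t)=h_{r,i}([s_1=t_1],\ldots,[s_K=t_K]);
\]
\item the indicators of the $bKq^{K-1}$ \emph{lines}, where a line is obtained by fixing $i$ and
all but one of the coordinates of $t$.
\end{itemize}
Their number is $R=mQ+bKQ/q=(m/b+K/q)k\le(\rho(\delta)+\eps)k$. Let $U$ be their span. We have
\[
\psi_{r,s}(i,t)=a^r_i\,[s=t]+\sum_{J\subsetneq I_K}c_{r,i,J}\prod_{l\in J}[s_l=t_l].
\]
For fixed $i$ and $J\ne I_K$, the set $\{(i,t):t_l=s_l\mbox{ for all }l\in J\}$ is a disjoint
union of lines. Hence the vector with entries $a^r_i[s=t]$ lies in $U$.
This vector is a copy of $\avec^r$ placed on the coordinates $I_b\times\{s\}$.
It follows that $U\supseteq V^Q$, and so $\Delta(U)\le\Delta(V^Q)\le\delta$.
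\end{proof}

\subsection{From Binary Vectors to Threshold Functions}

Let $Z\subseteq\{0,1\}^d$ be a set of $n$ vectors.
Call $T\subseteq Z$ \emph{isolated} if it is affinely independent and its affine hull contains no
other vector of $Z$.
The first lemma perturbs a hyperplane through a few data points, a device that is also used in
\cite{baum88}.

\begin{lemma}
\label{lem:gates}
If $T$ is isolated, there are threshold functions $\gamma_{T,A}$, for $A\subseteq T$, such that
$\gamma_{T,A}-\gamma_{T,A'}=\one_A-\one_{A'}$ on the whole of $Z$, for all $A,A'\subseteq T$.
\end{lemma}
\begin{proof}
Consider the space of rational affine functions that vanish on $T$.
For each $\zvec\in Z\setminus T$, those that also vanish at $\zvec$ form a proper subspace.
Hence some member $\ell$ of the space is nonzero throughout $Z\setminus T$.
By affine independence, there is a rational affine function $\ell_A$ equal to $1$ on $A$ and to
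$-1$ on $T\setminus A$.
For a large integer $M$, the threshold function $\gamma_{T,A}=[M\ell+\ell_A\ge0]$ equals
$[\ell>0]+\one_A$ on $Z$.
\end{proof}

When $Z$ is the whole cube, a theorem of Odlyzko \cite{odlyzko88} shows that small random subsets are
usually isolated. We need this for an arbitrary $Z$.
We use the theorem of Kane and Tao \cite[Theorem 7]{kane17} that, for every set $Z$ of $n$ binary
vectors, the equation $\uvec+\vvec=\uvec'+\vvec'$ has at most $n^{\log6}$ solutions in $Z^4$
(with addition over the integers).

\begin{lemma}
\label{lem:isolated}
For every $k$ there is a constant $C_k$ such that every set $Z$ of $n$ binary vectors, of any
dimension, contains disjoint isolated sets of size $k$ that cover all but at most $C_kn^{4/5}$ of
its vectors.
\end{lemma}
\begin{proof}
Draw $\zvec^1,\ldots,\zvec^k$ independently and uniformly from $Z$.
An affine subspace of dimension less than $k$ projects one-to-one onto fewer than $k$ coordinates,
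so it contains at most $2^k$ binary vectors.
The drawn vectors are thus affinely dependent with probability at most $k2^k/n$.

Suppose they are affinely independent but do not form an isolated set.
Then $\sum_i\mu_i\zvec^i\in Z$ for some $\mu\in\R^k$ that has sum $1$ and at least two nonzero
entries. By affine independence, $\mu$ solves a nonsingular $k\times k$ linear system whose
coefficients and right-hand sides are $0$ or $1$.
So $\mu$ belongs to a list of at most $2^{k^2+k}$ vectors that depends only on $k$.

Fix a vector $\mu$ of this list with two nonzero entries, say $\mu_1$ and $\mu_2$.
For $\xi\in\R^d$, let $N(\xi)$ be the number of pairs $(\uvec,\vvec)\in Z^2$ with
$\mu_1\uvec+\mu_2\vvec=\xi$.
Then $\sum_\xi N(\xi)^2$ counts the solutions of $\mu_1(\uvec-\uvec')=\mu_2(\vvec'-\vvec)$.
If $|\mu_1|\ne|\mu_2|$, only the $n^2$ trivial solutions exist, because the two differences have
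entries in $\{-1,0,1\}$. If $|\mu_1|=|\mu_2|$, the theorem of Kane and Tao applies.
In both cases $\sum_\xi N(\xi)^2\le n^{\log6}$.
Given $\zvec^3,\ldots,\zvec^k$, the event $\sum_i\mu_i\zvec^i\in Z$ confines
$\mu_1\zvec^1+\mu_2\zvec^2$ to a set of $n$ values.
By the Cauchy--Schwarz inequality, its probability is at most
\[
n^{-2}\sqrt{n\cdot n^{\log6}}\le n^{-1/5}.
\]

Hence the drawn vectors are distinct and form an isolated set with probability at least
$1-C'n^{-1/5}$, where $C'=k2^k+2^{k^2+k}$.
Conditioning on distinctness only increases this probability, so the same bound holds for a
uniform $k$-subset of $Z$.
Cut a random ordering of $Z$ into blocks of size $k$, and discard the incomplete block and the
blocks that are not isolated.
The expected number of discarded vectors is at most $C'n^{4/5}+k$.
\end{proof}

\subsection{The Network}

Fix $\delta$ and $\eps$, and take $k$, $A_1,\ldots,A_R$ and $U$ from Lemma~\ref{lem:binary},
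applied with $\eps/3$.
For every $\pi\in\{\pm1\}^k$, fix integers $c_1(\pi),\ldots,c_R(\pi)$ such that
\[
\vvec(\pi)=\sum_{r=1}^Rc_r(\pi)\one_{A_r}
\]
has no zero entry and $\sign(\vvec(\pi))$ is a member of $\Sign(U)$ nearest to $\pi$.
Integers suffice, because real coefficients can be perturbed to rational ones and scaled.

Let $\fvec$ be a perfect encoder for $X_n$, and let $Z=\fvec(X_n)$.
We regard each column $\sigma^j$ as a function on $Z$.
By Lemma~\ref{lem:isolated}, $Z$ splits into isolated \emph{blocks} of size $k$ and a remainder
$Z_0$ of size at most $C_kn^{4/5}$.
Identify each block $T$ with $I_k$, and let $\sigma^j_T$ be the restriction of $\sigma^j$ to $T$.

The distortion of $U$ refers to uniform sign vectors, whereas our columns are arbitrary.
We therefore multiply them entrywise by a vector $\tau_T\in\{\pm1\}^T$.
If $\tau_T$ is uniform, so is each $\tau_T\sigma^j_T$. Hence we can fix $\tau_T$ such that
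\begin{equation}
\label{eq:block}
\sum_{j=1}^D\dist(\tau_T\sigma^j_T,\Sign(U))\le\delta kD .
\end{equation}
Let $N_T\subseteq T$ be the set on which $\tau_T=-1$. For every $A\subseteq T$ we have
\begin{equation}
\label{eq:flip}
\one_{A\triangle N_T}-\one_{N_T}=\tau_T\one_A ,
\end{equation}
where $\triangle$ is the symmetric difference.

The hidden layer consists of the following nodes:
\begin{itemize}
\item for each block $T$, the $R+1$ nodes $\gamma_{T,N_T}$ and $\gamma_{T,A_r\triangle N_T}$,
$r\in I_R$, of Lemma~\ref{lem:gates};
\item for each $\zvec\in Z_0$, a node $\eta_{\zvec}$ that is $1$ at $\zvec$ and $0$ on the rest of
the cube. This is a conjunction of literals, and thus a threshold function.
\end{itemize}
The $j$-th output node is $y_j=[S_j\ge0]$, where
\[
S_j=\sum_T\sum_{r=1}^Rc_r(\tau_T\sigma^j_T)
\bigl(\gamma_{T,A_r\triangle N_T}-\gamma_{T,N_T}\bigr)
+\sum_{\zvec\in Z_0}\sigma^j(\zvec)\,\eta_{\zvec} .
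\]
By Lemma~\ref{lem:gates} and (\ref{eq:flip}), the terms that belong to $T$ add up to
$\tau_T\vvec(\tau_T\sigma^j_T)$ on $T$ and to $0$ on $Z\setminus T$.
Consequently $y_j$ is correct on $Z_0$, and it is wrong on exactly
$\dist(\tau_T\sigma^j_T,\Sign(U))$ vectors of $T$.
Summing (\ref{eq:block}) over the at most $n/k$ blocks shows that the error is at most $\delta D$.
The width is at most
\[
(R+1)\frac nk+C_kn^{4/5}\le\Bigl(\rho(\delta)+\frac{2\eps}3\Bigr)n+C_kn^{4/5}.
\]
As $k$ depends only on $\delta$ and $\eps$, we have proved the following.

\begin{theorem}
\label{thm:upper}
For all $0<\delta<1/2$ and $\eps>0$ there is an $n_0=n_0(\delta,\eps)$ with the following property.
For all $n\ge n_0$, all $D$ and $d$, every set $X_n$ and every perfect encoder for $X_n$, there is
a $d/W/D$ decoder with $W\le(\rho(\delta)+\eps)n$ and error at most $\delta D$.
\end{theorem}

The output weights of this decoder are bounded in terms of $\delta$ and $\eps$ alone, while
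Theorem~\ref{thm:lower} allows arbitrary weights. Together the two theorems give the optimal width.

\begin{corollary}
\label{cor:optimal}
Fix $0<\delta<1/2$, and let $n\to\infty$ with $d\ge\lceil\log n\rceil$ and
$D/\min(n,d\log n)\to\infty$.
The least $W$ such that every $X_n$ has an encoder and a $d/W/D$ decoder with error at most
$\delta D$ is $(\rho(\delta)+o(1))n$.
If $D/n\to\infty$, the same width is optimal when more hidden layers are allowed.
\end{corollary}

Exact autoencoders with the architectures $D/n/D$ and $D/n/\lceil\log n\rceil/n/D$ were given in
\cite{melkman21}. They have the following approximate counterparts.

\begin{corollary}
\label{cor:auto}
Fix $0<\delta<1/2$ and $\eps>0$, and let $n$ be sufficiently large.
Every $X_n$ has BTN autoencoders with error at most $\delta D$ and architectures
\[
D/W/D\qquad\mbox{and}\qquad D/W'/\lceil\log n\rceil/W/D,
\]
where $W\le(\rho(\delta)+\eps)n$ and $W'\le\eps n$.
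\end{corollary}
\begin{proof}
For the first architecture, apply Theorem~\ref{thm:upper} to the identity encoder.
For the second, it suffices to construct a perfect $D/W'/\lceil\log n\rceil$ encoder.
Choose $K$ with $(K+2)/2^K\le\eps/2$, and apply Lemma~\ref{lem:isolated} to $Z=X_n$ with $k=2^K$.
Number the vectors from $0$ to $n-1$, block after block and with the remainder last.
Let the code of a vector be the binary representation of its number.
Within a block $T$, the set on which a given code bit equals $1$ is $\emptyset$, $T$, or one of
$K$ further subsets of $T$.
Take the $K+2$ corresponding nodes $\gamma_{T,A}$ for each block, and one node $\eta_{\zvec}$ for
each remaining vector.
On $X_n$, each code bit is a sum of differences $\gamma_{T,A}-\gamma_{T,\emptyset}$ and of nodes
$\eta_{\zvec}$, so it is a threshold function of these nodes.
Their number is at most $\eps n/2+C_kn^{4/5}$.
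\end{proof}

\section{Bounds on $\rho(\delta)$}
\label{sec:rho}

\subsection{Upper Bound}

Given signs $\alpha_{r,i}\in\{\pm1\}$ for $r\ge0$ and $i\in I_b$, define vectors $\phi_r\in\R^b$ by
\[
\phi_r(i)=\alpha_{r,i}\,9^{ri},
\]
and let $V_{\alpha,m}$ be the span of $\phi_0,\ldots,\phi_{m-1}$.
Spaces of this type appear in the theory of Lawrence oriented matroids, where they are studied by
means of monotone paths through the sign matrix \cite{lawrence81,ramirez01}.
We need only the following simple fact.

A \emph{staircase} of length $t\le b$ is a sequence of pairs $(r_0,s_0),\ldots,(r_t,s_t)$ with
$(r_0,s_0)=(0,1)$, in which each later pair either repeats the previous one, or has
$r_i=r_{i-1}+1$ and an arbitrary $s_i\in\{\pm1\}$.
Its \emph{height} is $r_t$, and its \emph{word} is $(s_i\alpha_{r_i,i})_{i\in I_t}$.

\begin{lemma}
\label{lem:stair}
The word of every staircase of length $b$ and height less than $m$ belongs to
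$\Sign(V_{\alpha,m})$.
\end{lemma}
\begin{proof}
For $l\ge1$, let $t_l$ be the least $i$ with $r_i\ge l$, or $b+1$ if there is none.
For $0\le r<m$, let $c_r$ have absolute value $3^{-\sum_{l=1}^r(2t_l-1)}$.
Give $c_r$ the sign that the staircase uses at level $r$, or any sign if that level is not reached.
For $r\ge1$,
\[
\frac{|c_r\phi_r(i)|}{|c_{r-1}\phi_{r-1}(i)|}=3^{2(i-t_r)+1},
\]
which is at least $3$ if $r\le r_i$ and at most $1/3$ if $r>r_i$.
Since $2(3^{-1}+3^{-2}+\cdots)=1$, the term $r=r_i$ of the finite sum $\sum_rc_r\phi_r(i)$ is
larger in absolute value than all the other terms together.
So the sum has the sign $s_i\alpha_{r_i,i}$.
\end{proof}

If the signs $\alpha_{r,i}$ are random, a staircase that climbs only when it must reproduces a given
word with height about $b/2$.
Accepting one wrong letter instead of climbing seems to save only one level.
However, it also leaves the staircase on another level, where it meets different random signs.
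By choosing the wrong letters well we can exploit these fluctuations.
A similar effect of jumps between coalescing random walks is studied in \cite{veto23}.

The analysis uses the following random growth of a Young diagram with row lengths
$\lambda_0(t)\ge\lambda_1(t)\ge\cdots$. At time $0$ all rows are empty.
Row $e$ is \emph{free} at step $t$ if $e=0$ or $\lambda_e(t-1)<\lambda_{e-1}(t-1)$.
At step $t$ each free row grows by one, independently with probability $1/2$, and the other rows
do not change.
The limit shape was found by Jockusch, Propp and Shor \cite{jockusch98} in their proof of the arctic
circle theorem; see also Johansson \cite[Theorem 1.1 and the shape statement following it, with
$q=1/2$]{johansson00}. It is the region $x+y+\sqrt{2xy}\le1/2$.
In particular, for fixed $x,y>0$,
\begin{equation}
\label{eq:shape}
x+y+\sqrt{2xy}>\frac12\quad\Longrightarrow\quad
\lim_{b\to\infty}\Pr\bigl(\lambda_{\lfloor xb\rfloor}(b)<yb\bigr)=1 .
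\end{equation}

\begin{lemma}
\label{lem:coupling}
Fix $\sigma\in\{\pm1\}^b$, and let the signs $\alpha_{r,i}$ be independent and uniform.
For all integers $e\ge0$ and $m\ge1$,
\[
\Pr\bigl(\dist(\sigma,\Sign(V_{\alpha,m}))\le e\bigr)\ge\Pr(\lambda_e(b)<m).
\]
\end{lemma}
\begin{proof}
For all $e\ge0$ and $0\le t\le b$ we construct a staircase $P_e(t)$ of length $t$ whose word
differs from $(\sigma_1,\ldots,\sigma_t)$ in at most $e$ places.
It will depend only on the signs $\alpha_{r,i}$ with $i\le t$, and its height $H_e(t)$ will be
nonincreasing in $e$. For $t=0$ there is only one staircase. At step $t\ge1$ there are two cases.
\begin{itemize}
\item If $e\ge1$ and $H_e(t-1)=H_{e-1}(t-1)$, obtain $P_e(t)$ from $P_{e-1}(t-1)$ by repeating
its last pair. The word has at most $(e-1)+1$ wrong letters, and $H_e(t)=H_e(t-1)$.
\item Otherwise call $e$ free, and let $(r,s)$ be the last pair of $P_e(t-1)$.
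Append $(r,s)$ if $s\alpha_{r,t}=\sigma_t$, and append $(r+1,\sigma_t\alpha_{r+1,t})$ if not.
In both cases the new letter is $\sigma_t$.
\end{itemize}
The heights remain nonincreasing in $e$.
Distinct free indices have distinct heights at time $t-1$, so whether they climb is decided by
distinct signs $\alpha_{r,t}$.
Given the past, they therefore climb independently with probability $1/2$.
Hence $(H_e(t))$ has the same distribution as $(\lambda_e(t))$.
If $H_e(b)<m$, then the word of $P_e(b)$ lies in $\Sign(V_{\alpha,m})$ by Lemma~\ref{lem:stair}.
\end{proof}

Now let $0<\delta<1/2$, and put
\[
y_0=\tfrac12-\sqrt{\delta(1-\delta)}=\tfrac12\bigl(\sqrt{1-\delta}-\sqrt\delta\bigr)^2 .
\]
Then $\sqrt{2\delta y_0}=\sqrt{\delta(1-\delta)}-\delta$, so $\delta+y_0+\sqrt{2\delta y_0}=1/2$.
For any $y>y_0$ we can thus choose $0<x<\delta$ with $x+y+\sqrt{2xy}>1/2$.
Let $m=\lceil yb\rceil$.
The set $\Sign(V_{\alpha,m})$ contains $\phi_0$, so its distance from $\sigma$ is never more than
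$b$. Averaging Lemma~\ref{lem:coupling} over $\sigma$ gives
\[
\E_\alpha\,\Delta(V_{\alpha,m})\le x+\Pr\bigl(\lambda_{\lfloor xb\rfloor}(b)\ge m\bigr).
\]
By (\ref{eq:shape}), the right side is less than $\delta$ for all large $b$.
Some choice of the signs then gives distortion at most $\delta$ at rate at most $y+1/b$.
Letting $b\to\infty$ and then $y\to y_0$, we obtain the following.

\begin{theorem}
\label{thm:circle}
For $0<\delta<1/2$ we have $\rho(\delta)\le\frac12-\sqrt{\delta(1-\delta)}$.
\end{theorem}

\subsection{Lower Bound}

We now show that the square root in Theorem~\ref{thm:circle} cannot be replaced by a smaller power
of $\delta$. The argument is a random sampling argument in the manner of Clarkson and Shor
\cite{clarkson89}.

We use two standard facts about a nonempty set $\mathcal S\subseteq\{\pm1\}^b$ of VC dimension at
most $m$, where $m\ge1$ (see \cite[Section 8.3]{vershynin18}).
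By the Sauer--Shelah lemma, $\mathcal S$ has at most $\sum_{i\le m}\binom si$ restrictions to any
$s$ coordinates.
By Dudley's chaining bound, $\E\max_{\pi\in\mathcal S}\sigma\cdot\pi\le C\sqrt{mb}$ for uniform
$\sigma$, with an absolute constant $C$.
Write $\KL(w\|u)=w\ln\frac wu+(1-w)\ln\frac{1-w}{1-u}$.

\begin{theorem}
\label{thm:rho-lower}
There is an absolute constant $c>0$ such that, for $0<\delta<1/2$,
\[
\rho(\delta)\ge\frac12-\frac{\sqrt\delta}2\Bigl(1+\sqrt{\ln(1/\delta)}\Bigr)
\qquad\mbox{and}\qquad\rho(\delta)\ge c(1-2\delta)^2 .
\]
\end{theorem}
\begin{proof}
Let $V\subseteq\R^b$ have dimension $m=wb$ and distortion at most $\delta$.
Any $m+1$ coordinates satisfy a nontrivial linear relation on $V$, and no member of $\Sign(V)$
agrees in sign with all the nonzero coefficients of this relation.
So $\Sign(V)$ has VC dimension at most $m$.

Let $0<p<1$. Draw a uniform $\sigma$, and erase each coordinate independently with probability $p$.
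Let $\mathcal E$ be the event that $\sigma$ agrees with some member of $\Sign(V)$ on all the
remaining coordinates.
This happens if we erase every coordinate in which $\sigma$ differs from a fixed nearest member.
By Jensen's inequality,
\[
\Pr(\mathcal E)\ge\E\,p^{\dist(\sigma,\Sign(V))}\ge p^{\delta b}.
\]
On the other hand, given that $s$ coordinates remain, the Sauer--Shelah lemma bounds the
probability of $\mathcal E$ by $\Pr(\Bin(s,1/2)\le m)$.
Since $s$ has the distribution $\Bin(b,1-p)$, we get
$\Pr(\mathcal E)\le\Pr(\Bin(b,\frac{1-p}2)\le m)$.
If $w\le\frac{1-p}2$, the Chernoff bound shows that this is at most
$\exp(-b\KL(w\|\frac{1-p}2))$. Therefore
\begin{equation}
\label{eq:kl}
w\le\frac{1-p}2\quad\Longrightarrow\quad
\KL\Bigl(w\,\Big\|\,\frac{1-p}2\Bigr)\le\delta\ln\frac1p .
\end{equation}
As $\KL(w\|u)\ge2(w-u)^2$, in all cases $w\ge\frac{1-p}2-\sqrt{\frac\delta2\ln\frac1p}$.
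The choice $p=\sqrt\delta$ gives the first bound.

For the second, note that $\sigma\cdot\pi=b-2\dist(\sigma,\pi)$.
The chaining bound gives $(1-2\delta)b\le C\sqrt{mb}$, that is, $w\ge(1-2\delta)^2/C^2$.
\end{proof}

Since $\frac12-\sqrt{\delta(1-\delta)}\le\frac12(1-2\delta)^2$, Theorems~\ref{thm:circle}
and~\ref{thm:rho-lower} determine the exponents at both ends of the range.

\begin{corollary}
We have $\frac12-\rho(\delta)=\delta^{1/2+o(1)}$ as $\delta\to0$, and
$\rho(\delta)=\Theta((1-2\delta)^2)$ on the whole interval $0<\delta<1/2$.
\end{corollary}

An exact decoder has error at most $\delta D$ for every $\delta>0$.
Under the conditions of Corollary~\ref{cor:optimal}, exact decoders therefore need width at least
$(1/2-o(1))n$ in the worst case, as stated in the introduction.
Table~\ref{tab:values} lists some numerical values.

\begin{table}[ht]
\caption{Bounds on $\rho(\delta)$ from (\ref{eq:kl}) and from Theorem~\ref{thm:circle}.}
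\label{tab:values}
\begin{center}
\begin{tabular}{c|cc|c}
\hline
$\delta$ & $p$ in (\ref{eq:kl}) & lower bound & upper bound\\
\hline
$1/1000$ & $0.01$ & $0.447$ & $0.469$\\
$1/100$ & $0.04$ & $0.354$ & $0.401$\\
$1/24$ & $0.1$ & $0.238$ & $0.301$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}

For a fixed error rate $\delta$, we identified the optimal worst-case width of a decoder as
$(\rho(\delta)+o(1))n$. This holds for one hidden layer when $D/(d\log n)\to\infty$, and for any
number of hidden layers when $D/n\to\infty$.
We also showed that $\frac12-\rho(\delta)$ lies between the orders $\sqrt\delta$ and
$\sqrt{\delta\log(1/\delta)}$.
We do not know whether the logarithm is needed, and the exact value of $\rho(\delta)$ remains open.

The results are asymptotic. The value of $n_0(\delta,\eps)$ that comes out of
Lemmas~\ref{lem:binary} and~\ref{lem:isolated} is enormous, and a construction that gives a
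comparable saving for moderate $n$ would be of interest.
Another question is what width is needed when each individual vector, and not only the average,
must have error at most $\delta D$.

\end{document}
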